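# From Softmax Critics to Softmax Policies: Suboptimality, Polyak Averaging, and Sharp Horizon Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax value iteration replaces the maximum over a continuous action set by a Boltzmann average. Existing guarantees bound the error of its critic in terms of the temperature $\lambda$, the horizon $H=1/(1-\gamma)$, and the log inverse volume $\ell$ of the near-optimal actions. We extend these guarantees to the return of the resulting policies, for every Polyak rate $\tau\in(0,1]$ and without a volume-growth assumption. A stationary softmax policy spliced from the iterates loses at most $\gamma H\lambda(1+\ell)$ in the limit. For the last-iterate policy we determine the worst case, including its leading constant as $H,\ell\to\infty$. It is $\lambda\ell H^2$ without averaging and $\lambda\ell H^{3/2}/\sqrt{2(1-\tau)}$ for every fixed $\tau<1$. The lower bounds use exact softmax backups with no injected error. If only the level sets of $Q^*$ are controlled, the spliced policy keeps its guarantee, but the last iterate can lose order $H^2$ at every Polyak rate.

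## 1 Introduction

Actor-free methods for continuous control sample actions from the softmax distribution of a critic. The paper *Softmax for Continuous Actions* (cited as DDSQ, after its algorithm) supports this design with a theorem on softmax value iteration. If the level sets of all iterates have polynomial volume growth, then the limiting error $Q^*-Q_k$ is $O(\gamma H\lambda\,\mathrm{poly}(\ell))$.

That theorem concerns the critic $Q_k$, whereas the agent earns $Q^{\pi_k}$, the value of the critic's softmax policy. The two coincide at a fixed point. However, the softmax Bellman operator is not a contraction (Asadi & Littman, 2017), and the iteration need not approach a fixed point. The theorem also omits the Polyak averaging used in implementations. We address both points.

- **Guarantees Without Volume Growth.** In Section 3, we drop the growth assumption, allow any Polyak rate, and obtain a bound linear in $H$ and $\ell$ for the true return of a stationary softmax policy.
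- **Sharp Last-Iterate Loss.** In Section 4, we find the worst-case loss of $\pi_k$ up to absolute constants uniformly in $\tau$, and with its exact leading constant for each fixed $\tau$.
- **Which Volumes Matter.** Also in Section 4, we show that the gain from averaging requires control of the level sets of the iterates. Those of $Q^*$ do not suffice.

Table 1 summarizes the results. Here $\ell_*$ is the analogue of $\ell$ computed from $Q^*$ alone.

| Limiting error divided by $\lambda$ | Given $\ell\le b$ | Given $\ell_*\le b$ |
|---|---|---|
| Critic, and spliced policy | $\sim bH$ | $\sim bH$ |
| Last-iterate policy, $\tau=1$ | $\sim bH^2$ | $\sim bH^2$ |
| Last-iterate policy, fixed $\tau<1$ | $\sim bH^{3/2}/\sqrt{2(1-\tau)}$ | $\Theta(bH^2)$ |

Table 1: Worst cases as $H,b\to\infty$. The symbol $\sim$ means that the ratio tends to one.

**Broader Relevance.** Lower bounds in approximate dynamic programming usually let an adversary choose the error of each backup. Softmax errors are a smooth deterministic function of the critic, so one might expect them to be milder. Our examples show that, to leading order, they can be as harmful as any greedy-step errors of the same size.

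## 2 Preliminaries

**Markov Decision Processes.** We consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with $\mathcal A\subset\mathbb R^d$, rewards in $[0,R_{\max}]$, and $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. We write $PV(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$ and $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. A stationary policy has value functions $Q^\pi,V^\pi$ and transition operator $P^\pi$. As usual, we assume that the optimal value functions are measurable and satisfy $Q^*=R+\gamma PV^*$ and $V^*=\sup_aQ^*$.

**Softmax Value Iteration with Polyak Averaging.** Fix $\lambda>0$, $\tau\in(0,1]$, and a measurable $Q_0$ with values in $[0,V_{\max}]$. The iteration is

$$\pi_k(a|s)\propto e^{Q_k(s,a)/\lambda},\quad V_k(s)=Q_k(s,\pi_k),\quad Y_k=R+\gamma PV_k,\quad Q_{k+1}=(1-\tau)Q_k+\tau Y_k.\tag{1}$$

All iterates stay in $[0,V_{\max}]$. The case $\tau=1$ is the iteration in Theorem 1 of DDSQ. For $\tau<1$, (1) idealizes a soft target update, with one averaged critic supplying both the policy and the target. Smirnova & Dohmatob (2020) study the stability of such smoothed schemes.

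**Bounds on the Critic.** Song et al. (2019) bounded $Q^*-Q_k$ for finite action sets. For continuous actions and $\tau=1$, Pan et al. (2020) proved a bound that is logarithmic in the near-optimal volumes of the iterates and needs no growth assumption. DDSQ gives the polylogarithmic bound quoted above.

**Bounds on the Policy.** For approximate value iteration with errors of size $\delta$, the limiting loss of the greedy policy is at most $2\gamma H^2\delta$ (Bertsekas & Tsitsiklis, 1996). Scherrer & Lesner (2012) showed that adversarial errors attain this bound and that non-stationary policies save a factor $H$.

**Geometric Delays.** Put $q=1-\tau$ and $\bar\gamma=1-\tau/H$. Let $G$ have law $g_j=\tau q^{j-1}$, $j\ge1$, with mean $1/\tau$ and variance $\sigma^2=q/\tau^2$. Unrolling (1) gives

$$Q_{k+m}=q^mQ_k+\sum_{j=1}^m g_jY_{k+m-j}.\tag{2}$$

Averaging therefore amounts to reading each backup after a geometric delay.

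## 3 Suboptimality Without Volume Growth

We keep the finite-volume assumption and the volume function of DDSQ, normalizing the latter.

**Assumption 1.** The set $\mathcal A$ has finite positive Lebesgue measure. We write $\mu$ for its uniform distribution.

**Definition 1.** Let $\mathrm{Vol}_f(\epsilon)=\inf_s\mu\{a:f(s,a)\ge\sup_{a'}f(s,a')-\epsilon\}$, and set

$$\ell=\sup_k\log\frac1{\mathrm{Vol}_{Q_k}(\lambda)},\qquad \ell_*=\log\frac1{\mathrm{Vol}_{Q^*}(\lambda)},\qquad \varepsilon=\lambda(1+\ell),\qquad\varepsilon_*=\lambda(1+\ell_*).$$

**Definition 2.** Let $c_j=\bar\gamma^jHV_{\max}$, and let $j_k(s)$ be the smallest maximizer of $V_j(s)-c_j$ over $0\le j\le k$. The *spliced policy* is $\bar\pi_k(\cdot|s)=\pi_{j_k(s)}(\cdot|s)$.

The spliced policy is stationary. It is the softmax policy of the single critic $(s,a)\mapsto Q_{j_k(s)}(s,a)$, which can be maintained alongside (1).

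**Theorem 1.** *Under Assumption 1, for every $\tau\in(0,1]$ and $k\ge0$,*

$$-\bar\gamma^kV_{\max}\le Q^*-Q_k\le\gamma H\min\{\varepsilon,\varepsilon_*\}+\bar\gamma^kV_{\max},\tag{3}$$

$$0\le Q^*-Q^{\bar\pi_k}\le\gamma H\min\{\varepsilon,\varepsilon_*\}+(H+1)\bar\gamma^kV_{\max}.\tag{4}$$

*As $b\to\infty$, there are instances with $\ell,\ell_*\le b$ on which both errors equal $(1-o(1))\gamma H\lambda b$.*

The proof is in Appendix A.1. Inequality (3) is a routine refinement of Pan et al. (2020). It compares the Boltzmann average with the monotone log-sum-exp operator (Asadi & Littman, 2017; see Lu et al., 2025, for continuous actions). For (4), we show that the running maximum of the penalized values is a lower bound on the return of $\bar\pi_k$. This adapts the ideas of policy switching (Chang et al., 2004) and monotone value certificates (Sidford et al., 2018).

## 4 Last-Iterate Policies and Polyak Averaging

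We now turn to $\pi_k$ itself.

**Definition 3.** The limiting loss of a run is

$$\mathrm{Loss}=\sup_{s,a}\ \limsup_{k\to\infty}\ (Q^*-Q^{\pi_k})(s,a).$$

Given $\mathcal A,\gamma,\tau$, let $W(b)$ be the supremum of $\mathrm{Loss}/\lambda$ over all MDPs and initializations with $\ell\le b$. Define $W_*(b)$ in the same way with the constraint $\ell_*\le b$.

Since $R_{\max}$ is unrestricted here, rescaling shows that $W$ and $W_*$ do not depend on $\lambda$. Let

$$\rho=\min\Big\{H,\sqrt{H/(1-\tau)}\Big\},$$

with $\rho=H$ when $\tau=1$. Our main result is the following.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Every run satisfies $\mathrm{Loss}\le\gamma H(1+\rho)\,\lambda(1+\ell)$. Conversely, there are absolute constants $c,C>0$ such that $W(b)\ge c\,bH\rho$ for all $\tau\in(0,1]$ and $H,b\ge C$.*

*(ii) Fix $\tau$, and let $H\to\infty$ and $b\to\infty$ at arbitrary relative speeds. Then*

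$$W(b)\sim bH^2\quad\text{if }\tau=1,\qquad\qquad W(b)\sim\frac{bH^{3/2}}{\sqrt{2(1-\tau)}}\quad\text{if }\tau<1.$$

The upper bounds are proved in Appendix A.2 and the lower bounds in Appendix A.3. We outline the two mechanisms.

**Delayed Reflection.** The loss is controlled by $Q_k-Q_{k+1}$. By (2), bounding this difference is a coupling problem for two random walks with geometric steps. The standard coupling gives (i), but misses the constant in (ii) by a factor $\sqrt2$. To gain that factor we would like one walk to mirror the other, which is impossible step by step because the geometric law is skewed. Long blocks of steps are nearly symmetric, however. A controller that follows one walk can simulate a second walk that mirrors the *previous* block, and this is enough.

**Traveling Waves.** Take $\lambda=1$ and split $\mathcal A$ into cells $\mathcal A_\pm$ with $\mu(\mathcal A_+)=1/(1+e^L)$. If a function equals $x\pm(L/2+u)$ on $\mathcal A_\pm$, the softmax odds of the cells are $e^{2u}$. Its softmax average is therefore

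$$x+(L/2+u)\tanh u.\tag{5}$$

A change of order one in $u$ moves this average by order $L$. We arrange such states on a circle and solve (1) exactly by a rotating wave. When the trough of the wave arrives, a costly self-loop temporarily looks better than the optimal action, and $\pi_k$ commits to it.

These examples also satisfy the volume-growth assumption of DDSQ, with the constant growth function $g_0\equiv e^b$. Hence, even under all of that paper's assumptions, its bound does not transfer from $Q_k$ to $Q^{\pi_k}$.

**Volumes of $Q^*$ Alone.** Theorem 1 holds with $\ell_*$ in place of $\ell$. For Theorem 2 this replacement fails.

**Theorem 3.** *Under Assumption 1, there are absolute constants $c,C>0$ such that, for all $\tau\in(0,1]$ and $H,b\ge C$,*

$$c\,bH^2\le W_*(b)\le\gamma(1+b)H^2.$$

*If $\tau=1$, then $W_*(b)\sim bH^2$ as $H,b\to\infty$.*

In the example, given in Appendix A.4, accumulated critic error creates narrow peaks at states where $Q^*$ is flat.

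**Remark 1.** The upper bounds involving $\varepsilon$ use the softmax form only through $V_k\ge\sup_aQ_k-\varepsilon$. They therefore hold for any policies $\pi_k$ in (1) with this property, including the output laws of approximate samplers. Moreover, a softmax average is nonincreasing in the temperature. All our upper bounds thus remain valid for temperatures $0<\lambda_k(s)\le\lambda$ that depend on the state and the iterate.

## 5 Discussion

**Comparison with Earlier Analyses.** Iteration (1) is an inexact Krasnosel'skii–Mann iteration. Recursion (8) below is a discounted form of the one used by Baillon & Bruck (1996), Cominetti et al. (2014), and Bravo et al. (2019). The *order* of the upper bound in Theorem 2(i) can also be derived from Theorem 1.1 of the last paper, so we do not claim it as new. The sharp constant uses the control interpretation of the backups, beyond their nonexpansiveness.

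Our lower bounds borrow the costly self-loop from Bertsekas & Tsitsiklis (1996) and Scherrer & Lesner (2012), whose errors are supplied externally. Here the exact softmax dynamics generate and sustain the errors. Asadi & Littman (2017) exhibited multiple softmax fixed points, but no fixed point can separate $Q_k$ from $Q^{\pi_k}$. The cosine coupling on a circle is inspired by ring models in neuroscience (Ben-Yishai et al., 1997).

## 6 Conclusion and Future Work

Softmax value iteration yields a stationary softmax policy with loss linear in the horizon, without any volume-growth condition. Its last iterate has worst-case horizon exponent $2$, or $3/2$ under Polyak averaging, and we have found both leading constants. Our hard instances use a chosen initialization and actions grouped into two cells per state. We have not determined whether their waves attract nearby initializations, nor the leading constant of $W_*$ for $\tau<1$.

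## References

- Asadi, K. and Littman, M. (2017). An alternative softmax operator for reinforcement learning. *ICML*.
- Baillon, J.-B. and Bruck, R. (1996). The rate of asymptotic regularity is $O(1/\sqrt n)$. *Lecture Notes in Pure and Applied Mathematics* 178.
- Ben-Yishai, R., Hansel, D., and Sompolinsky, H. (1997). Traveling waves and the processing of weakly tuned inputs in a cortical network module. *J. Comput. Neurosci.* 4.
- Bertsekas, D. and Tsitsiklis, J. (1996). *Neuro-Dynamic Programming*. Athena Scientific.
- Bravo, M., Cominetti, R., and Pavez-Signé, M. (2019). Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Math. Program.* 175.
- Chang, H. S., Givan, R., and Chong, E. (2004). Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dyn. Syst.* 14.
- Cominetti, R., Soto, J., and Vaisman, J. (2014). On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199.
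- DDSQ. *Softmax for Continuous Actions: Optimality, MCMC Sampling, and Actor-Free Control*. Manuscript.
- Erdős, P. and Kac, M. (1946). On certain limit theorems of the theory of probability. *Bull. Amer. Math. Soc.* 52.
- Lassalle, R. (2018). Causal transport plans and their Monge–Kantorovich problems. *Stoch. Anal. Appl.* 36.
- Lindvall, T. and Rogers, L. C. G. (1986). Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14.
- Lu, C. I, Sester, J., and Zhang, A. (2025). Distributionally robust deep Q-learning. arXiv:2505.19058.
- Pan, L., Cai, Q., and Huang, L. (2020). Softmax deep double deterministic policy gradients. *NeurIPS*.
- Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.
- Sidford, A., Wang, M., Wu, X., and Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.
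- Smirnova, E. and Dohmatob, E. (2020). On the convergence of smooth regularized approximate value iteration schemes. *NeurIPS*.
- Song, Z., Parr, R., and Carin, L. (2019). Revisiting the softmax Bellman operator: new benefits and new perspective. *ICML*.

## A Proofs

### A.1 Proof of Theorem 1

**Step 1: One backup.** For bounded measurable $f$ on $\mathcal A$, let $B(f)$ be its mean under its softmax distribution $\pi^f$, and let $M(f)=\lambda\log\int e^{f/\lambda}d\mu$. Then $B(f)-M(f)=\lambda\,\mathrm{KL}(\pi^f\|\mu)\ge0$. Restricting the integral to a level set gives

$$\sup f\ge B(f)\ge M(f)\ge\sup f-\lambda+\lambda\log\mu\{f\ge\sup f-\lambda\}.$$

In particular,

$$\sup_aQ_k(s,a)-\varepsilon\le V_k(s)\le\sup_aQ_k(s,a).\tag{6}$$

**Step 2: The critic.** Let $e_k=\sup(Q^*-Q_k)$. By (6), $V_k\ge V^*-e_k-\varepsilon$. Since $M$ is monotone and commutes with adding constants, we also have

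$$V_k(s)\ge M(Q_k(s,\cdot))\ge M(Q^*(s,\cdot))-e_k\ge V^*(s)-e_k-\varepsilon_*.$$

Hence $e_{k+1}\le\bar\gamma e_k+\tau\gamma\min\{\varepsilon,\varepsilon_*\}$, which gives the upper bound in (3). The right side of (6) gives $\sup(Q_{k+1}-Q^*)\le\bar\gamma\sup(Q_k-Q^*)$, and the lower bound follows.

**Step 3: The spliced policy.** Fix $k$ and put $\bar V=\max_{j\le k}(V_j-c_j)$. We claim that

$$Q_j-c_j\le R+\gamma P\bar V\qquad(0\le j\le k).$$

For $j=0$, we have $\bar V\ge-c_0$, so the right side is at least $-\gamma c_0=V_{\max}-c_0$. The induction step follows from

$$Q_{j+1}-c_{j+1}=q(Q_j-c_j)+\tau\big(R+\gamma P(V_j-c_j)\big).$$

At each state $s$, take $j=j_k(s)$ and average the claim under $\bar\pi_k$. This gives $\bar V(s)\le(R+\gamma P\bar V)(s,\bar\pi_k)$, and iteration yields $\bar V\le V^{\bar\pi_k}$. The claim with $j=k$ now gives $Q_k-c_k\le Q^{\bar\pi_k}$. Together with (3), this proves (4).

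**Step 4: Tightness.** Take $\lambda=1$, one state, and $L=\log(e^b-1)$. Let the reward on $\mathcal A_+$ exceed that on $\mathcal A_-$ by $L-2\sqrt b$. Let $\pi$ be the softmax policy of $R$. Then $Q^\pi-R$ is constant, so $Q^\pi$ is a fixed point of (1). Start there. We have $\ell,\ell_*\le b$ for large $b$, and the odds of $\mathcal A_+$ are $e^{-2\sqrt b}$. Both errors equal $\gamma H(L-2\sqrt b)/(1+e^{-2\sqrt b})$. ∎

### A.2 Proof of the Upper Bounds in Theorem 2

**Notation.** Assume $\varepsilon<\infty$. For $m\in\mathbb Z$, define the bounded sequence

$$D(m)=\limsup_{k\to\infty}\ \sup_{s,a}\,(Q_k-Q_{k+m})(s,a).$$

We have $Q_k-Q^{\pi_k}=\sum_{t\ge0}(\gamma P^{\pi_k})^t(Q_k-Y_k)$ and $Q_k-Y_k=(Q_k-Q_{k+1})/\tau$. With (3), this gives

$$\mathrm{Loss}\le\gamma H\varepsilon+HD(1)/\tau.\tag{7}$$

For sequences indexed by $m\ge1$, define the positive operator

$$(\mathsf NF)(m)=\sum_{j=1}^m\sum_{i\ge1}g_ig_jF(m+i-j).$$

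It satisfies $(\mathsf N1)(m)=1-q^m$. It also fixes the sequence $F(m)=m$. Indeed, $\mathbb E[m+1/\tau-G]=m$, and by memorylessness the event $G>m$ contributes zero to this expectation.

**Lemma 1.** *Let $\eta\ge0$ and $\beta\in(0,1)$. If $F$ is bounded and $F\le\mathsf N(\eta+\beta F)$, then*

$$F(m)\le\eta m\tau\min\Big\{\frac1{1-\beta},\frac1{\sqrt{q(1-\beta)}}\Big\}.$$

*Proof.* If $\tau=1$, then $\mathsf N$ is the identity and the claim is immediate. Otherwise, the intermediate value theorem gives $z\in(q,1)$ with $q(1-z)^2=(1-\beta)\tau^2z$. Equivalently, $(1-qz)(z-q)=\beta\tau^2z$. Thus $\mathsf N$ maps the sequence $z^m$ to

$$\frac{\tau z}{1-qz}\cdot\frac{\tau(z^m-q^m)}{z-q}=\frac{z^m-q^m}{\beta}.$$

It follows that $\Phi(m)=\eta(1-z^m)/(1-\beta)$ satisfies $\Phi=\mathsf N(\eta+\beta\Phi)$. Then $F-\Phi\le\beta\mathsf N(F-\Phi)$, and boundedness gives $F\le\Phi$. Finally, use $1-z^m\le m(1-z)$ and $1-z\le\tau\min\{1,\sqrt{(1-\beta)/q}\}$. ∎

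**Step 1: Part (i).** By (6), $Y_j-Y_{j'}\le\gamma\varepsilon+\gamma\sup(Q_j-Q_{j'})$. For $m\ge1$, two uses of (2) give

$$Q_k-Q_{k+m}=\sum_{j=1}^m\sum_{i=1}^kg_ig_j(Y_{k-i}-Y_{k+m-j})+O(q^kV_{\max}).$$

Taking upper limits, we find that both $F(m)=D(m)$ and $F(m)=D(-m)$ satisfy

$$F\le\mathsf N(\gamma\varepsilon+\gamma F).\tag{8}$$

Lemma 1 yields

$$D(m)\le\gamma\varepsilon\tau\rho|m|\qquad(m\in\mathbb Z).\tag{9}$$

With (7), this proves the upper bound in (i), and in (ii) when $\tau=1$. For the rest of this subsection, fix $\tau<1$.

**Step 2: A coupling inequality.** Call a pair $(G_t)_{t\le n}$, $(G'_t)_{t\le n}$ a *causal coupling* if each sequence is i.i.d. with law $g$ and each $G_t$ is independent of $(G_u,G'_u)_{u<t}$ (compare Lassalle, 2018). The variable $G'_t$ may depend on earlier $G_u$. Put $Z=\sum_{t\le n}(G'_t-G_t)$.

**Lemma 2.** *For every causal coupling and every $m\in\mathbb Z$, $D(m)\le n\varepsilon+\gamma^n\,\mathbb ED(m+Z)$.*

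*Proof.* For $j<0$, give $Q_j,V_j,Y_j,\pi_j$ their values at $j=0$. By (2), $|Q_j-\mathbb EY_{j-G}|\le q^{\max\{j,0\}}V_{\max}$. Define

$$X'_t=k-\sum_{u\le t}G'_u,\qquad X_t=k+m-\sum_{u\le t}G_u.$$

Given these sequences, start from $(s_0,a_0)=(s,a)$ and draw $s_t\sim P(\cdot|s_{t-1},a_{t-1})$ and $a_t\sim\pi_{X'_t}(\cdot|s_t)$.

The conditional law of $(s_{t-1},a_{t-1},s_t)$ depends only on $G'_1,\dots,G'_{t-1}$. Hence $G'_t$ is independent of $(X'_{t-1},s_{t-1},a_{t-1},s_t)$. By causality, $G_t$ is independent of $(X_{t-1},s_{t-1},a_{t-1},s_t)$. Using (6) in the second line, we obtain

$$\begin{aligned}\mathbb EQ_{X'_{t-1}}(s_{t-1},a_{t-1})&=\mathbb E\big[R(s_{t-1},a_{t-1})+\gamma Q_{X'_t}(s_t,a_t)\big]+o(1),\\ \mathbb EQ_{X_{t-1}}(s_{t-1},a_{t-1})&\ge\mathbb E\big[R(s_{t-1},a_{t-1})+\gamma Q_{X_t}(s_t,a_t)\big]-\varepsilon+o(1).\end{aligned}$$

The remainders vanish as $k\to\infty$, uniformly in $(s,a)$. Subtracting and iterating gives

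$$\sup(Q_k-Q_{k+m})\le n\varepsilon+\gamma^n\,\mathbb E\sup(Q_{X'_n}-Q_{X_n})+o(1).$$

Since $X_n-X'_n=m+Z$, the reverse Fatou lemma completes the proof. ∎

**Step 3: Delayed reflection.** The next construction is a blockwise, delayed version of reflection coupling (Lindvall & Rogers, 1986).

**Lemma 3.** *There are causal couplings with $\mathrm{Var}(Z)/n$ arbitrarily close to $4\sigma^2$.*

*Proof.* Let $f_p$ be the quantile function of the standardized sum of $p$ independent copies of $G$. By the central limit theorem, $f_p$ converges pointwise to the standard normal quantile function. All these functions have norm one in $L^2(0,1)$, so the convergence also holds in $L^2$. Therefore

$$r_p=\int_0^1f_p(u)f_p(1-u)\,du\to-1.$$

Couple two sums through $u$ and $1-u$, and then sample their summands conditionally. This gives blocks $B,\tilde B$, each consisting of $p$ i.i.d. geometric variables, whose sums have correlation $r_p$.

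Take independent copies $(B_i,\tilde B_i)_{i=0}^p$. With $n=p^2$, let $(G_t)$ be the concatenation of $B_1,\dots,B_p$, and let $(G'_t)$ be that of $\tilde B_0,\dots,\tilde B_{p-1}$. The coupling is causal because $B_i$ is independent of all pairs with smaller index. Finally, $\mathrm{Var}(Z)=2p^2\sigma^2-2p(p-1)\sigma^2r_p$. ∎

**Step 4: Large offsets.** Fix such a coupling with $v=\mathrm{Var}(Z)>0$. Asymptotic notation below refers to $H\to\infty$, and the estimates depend only on $\tau$ and this coupling.

For $m\ge1$, let $S_N=m+Z_1+\dots+Z_N$, with independent copies $Z_i$ of $Z$. Let $T=\min\{N:S_N\le0\}$, which is finite almost surely. Iterating Lemma 2 until time $T$ gives

$$D(m)\le n\varepsilon\sum_{N\ge0}\gamma^{nN}\Pr(T>N)+\mathbb E\big[\gamma^{nT}D(S_T)\big].\tag{10}$$

We use the theorem of Erdős & Kac (1946): for centered i.i.d. variables of variance $v$, the maximum of the first $N$ partial sums, divided by $\sqrt{vN}$, converges in law to the absolute value of a standard normal variable. The limiting distribution function is continuous, so the convergence of distribution functions is uniform. Applied to $-Z_i$, this gives

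$$\Pr(T>N)\le m\sqrt{2/(\pi vN)}+\delta_N\qquad(N\ge1),$$

where $\delta_N\to0$ does not depend on $m$. We have $\sum_{N\ge1}\gamma^{nN}\delta_N=o(H)$ and

$$\sum_{N\ge1}\gamma^{nN}N^{-1/2}\le\int_0^\infty e^{-nx/H}x^{-1/2}dx=\sqrt{\pi H/n}.$$

For the last term of (10), note that $|S_T|\le|Z_T|$ and

$$\mathbb E\big[\gamma^{nT}|Z_T|\big]\le\Big(\sum_{N\ge1}\gamma^{nN}\mathbb EZ^4\Big)^{1/4}=O(H^{1/4}).$$

By (9), that term is at most $O(\varepsilon H^{3/4})$. Consequently, for all $m\ge1$,

$$D(m)/\varepsilon\le\Lambda m+K,\qquad\Lambda=\sqrt{2nH/v},\qquad 2\le K=o(H).$$

**Step 5: Offset one.** Put $F(m)=(D(m)/\varepsilon-\Lambda m)_+$, so that $0\le F\le K$. Since $\mathsf N$ fixes the sequence $m$, (8) gives

$$F\le\mathsf N(1+F)\le\mathsf N\big(2+(1-1/K)F\big).$$

By Lemma 1, $F(1)\le2\sqrt K/\sigma=o(\sqrt H)$. Thus $D(1)\le\varepsilon\sqrt H\,(\sqrt{2n/v}+o(1))$, uniformly over all runs. Let $H\to\infty$ and then $v/n\to4\sigma^2$. As $\tau^2\sigma^2=q$, (7) gives

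$$\mathrm{Loss}\le(1+o(1))\,\varepsilon H^{3/2}/\sqrt{2q}.\qquad∎$$

### A.3 Proof of the Lower Bounds in Theorem 2

**Notation.** We take $\lambda=1$ and $H\ge2$. Our rewards are nonpositive, and $Q_0$ takes values in $[H\inf R,0]$. Adding $-\inf R$ to the rewards and $-H\inf R$ to $Q_0$ restores the conventions of Section 2 without changing policies, volumes, or losses.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $f$ on $\mathbb T$, write $\langle f\rangle$ for its mean and $\hat f=\langle f(\theta)e^{-i\theta}\rangle$. Given $\omega\in(0,\pi]$, put

$$\zeta=\omega(1/\tau-G),\quad\chi=\mathbb Ee^{-i\omega G},\quad\mathsf Gf(\theta)=\mathbb Ef(\theta-\omega G),\quad\mathsf Kf(\theta)=\mathbb Ef(\theta+\zeta).$$

**Step 1: The ring.** At each state $x\in\mathbb T$, split the actions into $\mathcal A_\pm$ as in (5). Fix $\alpha>0$ and $\beta\ge0$ with $\alpha+\beta=\gamma$, together with $\kappa\in[0,1]$ and a phase $\varphi$. The reward is $0$ on $\mathcal A_+$ and $-L$ on $\mathcal A_-$. An action in $\mathcal A_\pm$ leads:

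- with probability $\beta/\gamma$, to $x+\omega/\tau$;
- with probability $\alpha/\gamma$, to a point $y$ with density $(1\pm\kappa\cos(y-x-\varphi))/2\pi$.

The backup is therefore

$$Y_k(x,\pm)=-\frac L2\pm\frac L2+\beta V_k\Big(x+\frac\omega\tau\Big)+\alpha\int_{\mathbb T}\big(1\pm\kappa\cos(y-x-\varphi)\big)V_k(y)\frac{dy}{2\pi}.\tag{11}$$

The next lemma uses only (11), and allows $\alpha+\beta\le\gamma$.

**Lemma 4.** *Let $U\ge1$, $\omega^2\sigma^2\le1-\beta$, and $\alpha L\ge18U(1-\beta)$. Put*

$$\psi(\theta)=(L/2+U\sin\theta)\tanh(U\sin\theta).$$

*For suitable $\kappa,\varphi$, iteration (1) with backup (11) has a bounded solution indexed by $k\in\mathbb Z$ such that $V_k(x)=w(x+k\omega)$, where $w=\mathrm{const}+\sum_{t\ge0}\beta^t\mathsf K^t\psi$. Moreover,*

$$\Theta:=\max_\theta\,(\mathsf G^2w-\mathsf Gw)(\theta)\ge\frac{\omega L}{60\,\tau(1-\beta)}.\tag{12}$$

*Proof.* Since $\alpha+\beta<1$, the constant in $w$ can be chosen so that

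$$w=J+\psi,\qquad J=-L/2+\beta\mathsf Kw+\alpha\langle w\rangle.$$

By parity and the concavity of $\tanh$ on $[0,\infty)$,

$$|\hat\psi|\ge\langle\psi\sin\theta\rangle=\tfrac L2\langle\tanh(U\sin\theta)\sin\theta\rangle\ge\tfrac L4\tanh1\ge L/6.$$

As $\zeta$ is centered, $|1-\mathbb Ee^{i\zeta}|\le\omega^2\sigma^2/2\le(1-\beta)/2$. Hence

$$|\chi|=|\mathbb Ee^{i\zeta}|\ge\frac12,\qquad|\hat w|=\frac{|\hat\psi|}{|1-\beta\mathbb Ee^{i\zeta}|}\ge\frac L{9(1-\beta)}.$$

Thus $\alpha|\chi\hat w|\ge U$, and we can choose $\kappa\in(0,1]$ and $\varphi$ with $\alpha\kappa\chi\hat we^{i\varphi}=-iU$.

Define $V_k(x)=w(x+k\omega)$, define $Y_k$ by (11), and put $Q_k=\mathbb EY_{k-G}$. Then $Q_{k+1}=qQ_k+\tau Y_k$. With $\theta=x+k\omega$,

$$Q_k(x,\pm)=J(\theta)\pm\Big(\frac L2+\alpha\kappa\,\mathrm{Re}\big[\chi\hat we^{i(\theta+\varphi)}\big]\Big)=J(\theta)\pm\Big(\frac L2+U\sin\theta\Big).$$

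By (5), the softmax average of $Q_k(x,\cdot)$ is $J(\theta)+\psi(\theta)=V_k(x)$. This verifies (1).

The function $F=\mathsf G^2w-\mathsf Gw$ has mean zero. Averaging it against the nonnegative weight $1+\cos(\theta-\phi)$, for a suitable $\phi$, gives $\max F\ge|\hat F|=|\chi||1-\chi||\hat w|$. From $\chi=\tau e^{-i\omega}/(1-qe^{-i\omega})$ we get

$$|1-\chi|=|\chi|\,|1-e^{-i\omega}|/\tau\ge\omega/(\pi\tau).$$

This proves (12), since $18\pi<60$. ∎

Any bounded solution of (1) indexed by $\mathbb Z$ lies in $[H\inf R,0]$, as one sees by taking the supremum and infimum over all $k,s,a$ in (1). In particular, $w\le0$. We initialize the ring with this solution at $k=0$.

**Step 2: The self-loop.** Let $\theta_0$ attain $\Theta$, and suppose that $\Delta:=\gamma^2\Theta-2-2\log H$ is positive. Add a state $o$ whose actions are split into two halves. *Go* has reward $0$ and leads to $\theta_0$. *Stay* has reward $-\Delta$ and returns to $o$. Every state has an action of reward zero, so $V^*\equiv0$.

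Let $x_k=Q_k(o,\mathrm{go})$ and $y_k=Q_k(o,\mathrm{stay})$, with $x_0=\gamma\mathsf Gw(\theta_0)$ and $y_0=0$. Then $x_k=\gamma\mathsf Gw(\theta_0+k\omega)\le0$. The inequality $B\ge M$ from Appendix A.1 gives $V_k(o)\ge x_k-\log2$. Hence $y_{k+1}\ge qy_k+\tau(-\Delta-1+\gamma x_k)$, and by induction

$$y_k\ge-\Delta-1+\gamma^2\mathsf G^2w(\theta_0+k\omega).$$

Using $-x_k\ge-\gamma x_k$, we obtain

$$y_k-x_k\ge-\Delta-1+\gamma^2(\mathsf G^2w-\mathsf Gw)(\theta_0+k\omega).$$

The sequence $k\omega$ visits every neighborhood of $0\in\mathbb T$ infinitely often, and $w$ is continuous. So $y_k-x_k\ge2\log H$ for infinitely many $k$. At these times, $\pi_k$ chooses *go* with probability $p\le H^{-2}$. Since rewards are nonpositive,

$$-V^{\pi_k}(o)\ge\frac{(1-p)\Delta}{1-\gamma(1-p)}\ge\frac{(1-H^{-2})\Delta}{H^{-1}+H^{-2}}=\gamma H\Delta.$$

Evaluating the loss at $(o,\mathrm{stay})$ gives

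$$\mathrm{Loss}\ge\gamma^2H\,(\gamma^2\Theta-2-2\log H).\tag{13}$$

**Step 3: Parameters and part (i).** For $h\in(0,1]$ and $U\ge1$, take

$$L=\log(e^b-1),\qquad\alpha=\frac hH,\qquad1-\beta=\frac{1+h}H,\qquad\omega=\min\Big\{\pi,\frac{\sqrt{h(1-\beta)}}\sigma\Big\},$$

with $\omega=\pi$ if $\sigma=0$. Lemma 4 applies once $L\ge36U/h$. At every state, each iterate and $Q^*$ are constant on cells of measure at least $e^{-b}$. Thus $\ell,\ell_*\le b$, and all ratios of near-optimal volumes are at most $e^b$.

For $h=U=1$, we have $\omega/\tau\ge\rho/H$, so (12) gives $\Theta\ge L\rho/120$. Since $\rho\ge\sqrt H$, (13) proves the lower bound in (i).

**Step 4: Part (ii) for $\tau=1$.** Here $\zeta=0$ and $\omega=\pi$. Therefore

$$\Theta\ge\frac{\psi(\pi/2)-\psi(-\pi/2)}{1-\beta}=\frac{LH\tanh U}{1+h}.$$

By (13), $\liminf W(b)/(bH^2)\ge\tanh U/(1+h)$. Let $U\to\infty$ and $h\to0$.

**Step 5: Part (ii) for $\tau<1$.** Fix $\tau,h,U$. For large $H$, $\omega^2\sigma^2=h(1-\beta)$. Let $\Xi$ be the sum of $N$ independent copies of $\zeta$, where $N$ is independent of them and $\Pr(N=t)=(1-\beta)\beta^t$ for $t\ge0$. Then

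$$(1-\beta)w'(\theta)=\mathbb E\psi'(\theta+\Xi),\qquad\mathbb Ee^{it\Xi}=\frac{1-\beta}{1-\beta\mathbb Ee^{it\zeta}}\longrightarrow\frac1{1+ht^2/2}\quad(H\to\infty).$$

So $\Xi$ converges in law to the Laplace distribution with density $p_h(x)=(2h)^{-1/2}e^{-|x|\sqrt{2/h}}$.

Since $\|w''\|_\infty=O(LH)$ and $\omega^2=O(1/H)$, Taylor's formula gives

$$\Theta\ge(\mathsf G^2w-\mathsf Gw)(\pi)=-\frac\omega\tau w'(\pi)+O(L).$$

Let $f_U(\theta)=\frac12\tanh(U\sin\theta)$. Then $\psi'/L=f_U'+O(1/L)$ uniformly, and $f_U(\pi+x)=-f_U(x)$. The law of $\Xi$ does not depend on $L$. Hence, as $H,L\to\infty$,

$$\liminf\frac\Theta{L\sqrt H}\ge\sqrt{\frac h{q(1+h)}}\int_{\mathbb R}f_U'\,p_h.$$

Integration by parts and dominated convergence show that, as $U\to\infty$,

$$\int f_U'\,p_h\longrightarrow-\frac12\int\mathrm{sgn}(\sin x)\,p_h'(x)\,dx=\sum_{j\in\mathbb Z}(-1)^jp_h(j\pi)=\frac{\tanh(\pi/\sqrt{2h})}{\sqrt{2h}}.$$

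Together with (13) and $L\sim b$, this yields

$$\liminf_{H,b\to\infty}\frac{W(b)}{bH^{3/2}}\ge\frac{\tanh(\pi/\sqrt{2h})}{\sqrt{2q(1+h)}}.$$

Letting $h\to0$ completes the proof. ∎

### A.4 Proof of Theorem 3

**Step 1: Upper bound.** Step 2 of Appendix A.1 gives, uniformly in $s$,

$$V^*(s)-Q^*(s,\pi_k)\le V^*(s)-V_k(s)+o(1)\le\varepsilon_*+e_k+o(1)\le H\varepsilon_*+o(1).$$

The identity $V^*-V^\pi=\sum_{t\ge0}(\gamma P^\pi)^t\big(V^*-Q^*(\cdot,\pi)\big)$ then gives $\mathrm{Loss}\le\gamma H^2\varepsilon_*$. For $\tau=1$, the instances in Step 4 of Appendix A.3 have $\ell_*\le b$, so $W_*(b)\sim bH^2$.

**Step 2: Lower bound for every $\tau$.** Take $\lambda=1$ and $L_0=\log(e^b-1)$. Introduce two absorbing states. State $\top$ has reward zero. State $\bot$ has reward zero on a cell of measure $e^{-b}$ and reward $-L_0$ elsewhere. Initialize

$$Q_0(\top,\cdot)=0,\qquad Q_0(\bot,\cdot)=R(\bot,\cdot)-\gamma HL_0/2.$$

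The softmax policy at $\bot$ weights the two cells equally. Hence $V_k(\top)=0$ and $V_k(\bot)=-HL_0/2$ for all $k$.

Now build a ring with

$$L=\gamma HL_0/4,\qquad\alpha=\gamma/2,\qquad\beta=0,\qquad\omega=\tau,\qquad U=1,$$

and give every ring action reward zero. With probability $1/2$, an action follows the cosine kernel. Otherwise it leads to $\top$ if it lies in $\mathcal A_+$, and to $\bot$ if it lies in $\mathcal A_-$. The last branch contributes $-L$, so the backup is again (11).

We have $\omega^2\sigma^2=q\le1$, and $\alpha L\ge18$ for large $H,b$. Lemma 4 therefore gives $\Theta\ge L/60$. Attach the state $o$ as before. Again $V^*\equiv0$, so $Q^*$ is constant in the action at every ring state, and $\ell_*\le b$. By (13),

$$\mathrm{Loss}\ge\gamma^2H\Big(\frac{\gamma^3HL_0}{240}-2-2\log H\Big)\ge c\,bH^2$$

whenever $H$ and $b$ exceed an absolute constant. ∎
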